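# PESTO: The Sample Complexity of Offline Assortment Optimization under General Random Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline assortment optimization assuming only that customers follow some random utility model. There are $N$ items, assortments have size at most $K$, and the seller must come within $\varepsilon$ of any policy whose density ratio to the logging distribution is at most $C$. For each fixed $K\ge2$, we determine the minimax sample complexity up to a constant factor. When $C/\varepsilon^2\le N^{K-1}$, it is of order $CN\log C/\varepsilon^{4}$. The data requirement is therefore linear in the catalog size, although the model has $(N+1)!$ parameters and no assortment need be logged twice. The upper bound comes from a new pessimistic method that pools records with different assortments. The lower bound holds even when each customer is shown her optimal assortment with probability $1/C$. We also identify the computational cost of this generality. Without personalization, a polynomial-time algorithm succeeds with about $N^{K/2}$ records, and the exponent $K/2$ is optimal under the noisy $K$-XOR hypothesis.

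## 1 Introduction

A seller who chooses assortments from sales records has to extrapolate, because most assortments were never offered. Dong et al. (2023) formalized this problem and introduced PASTA, which maximizes the worst-case revenue over a likelihood-ratio confidence region. Under the multinomial logit (MNL) model, PASTA needs only *positivity at optimum*: the optimal assortment is logged with positive probability. Later work extended PASTA to latent class and nested logit models (Dong et al., 2025), and weakened the coverage condition under MNL (Han et al., 2025a).

The rates for these models depend on a parametric form that the seller can rarely verify. Their common economic premise is *random utility*: each customer ranks the alternatives and takes the best one offered. A general random utility model (RUM) is an arbitrary distribution over $(N+1)!$ rankings, so counting parameters gives no useful guarantee.

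If one optimal assortment recurs often, no model is needed. A separate lower confidence bound for each assortment suffices (Rashidinejad et al., 2021). But when stock and recommendations change from customer to customer, good decisions are scattered over many assortments that seldom recur.

**Research Question:** *If customers are only known to be rational, how many offline records does it take to compete with the policies that the data cover, and how many does it take in polynomial time?*

**Major Contributions.** Our main result, Theorem 6.2, shows that the minimax sample complexity is of order

$$
\frac{C}{\varepsilon^2}\,H,\qquad H\doteq\min\Big\{N^K,\ \frac{N}{\varepsilon^2}\log\big(2+\min\{C,\,N^{K-1}\varepsilon^2\}\big)\Big\}. \tag{1}
$$

Here $N^K$ is the cost of treating assortments separately, and the second term is what rationality achieves. Dong et al. (2023) asked how the minimax regret depends on the catalog size, sample size, feature dimension and assortment size. Theorem 6.2 and Corollary 6.3 answer the counterpart of that question for unrestricted preferences, with constants depending on $K$.

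The upper bound uses a new method, *Pessimistic ESTimation by pOoling* (PESTO), which fits no choice model and needs neither propensities nor the value of $C$. PESTO is not computationally efficient. We show that about $N^{K/2}$ records suffice in polynomial time and, under a standard hardness hypothesis, are necessary.

**Paper Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 defines PESTO, and Section 5 gives its general guarantee. Section 6 treats random utility models, and Section 7 treats computation. Proofs not given in the text are in the appendices.

## 2 Related Work

**Offline Assortment Optimization.** Dong et al. (2025) obtain root-$n$ regret for parametric families when an optimal assortment has positive logging probability. Under MNL, Han et al. (2025a) need only coverage of each optimal item. Han et al. (2025b) and Zhang et al. (2026) treat linear utilities, and Lu et al. (2026) treat shifts from a nominal MNL model. None of these works gives minimax rates over all RUMs.

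**Nonparametric Choice.** Farias et al. (2013) and Sturt (2021) study worst-case revenues over the RUMs that match the sales of a given list of assortments. Chierichetti et al. (2021, 2023) approximate RUMs by small mixtures and fit them to choice probabilities. In our setting, the choice probabilities of an individual assortment generally cannot be estimated.

**Pessimism and Distribution Shift.** Our coverage condition is single-policy concentrability (Rashidinejad et al., 2021; Xie et al., 2021). The usual analysis bounds a mean squared error and then changes measure. For classes like ours, that gives a sample size quadratic in $C$. In regression, Ma et al. (2023) avoid this loss for kernel classes, and Amortila et al. (2024) avoid the related amplification of misspecification for finite classes. These are the closest precedents for our dependence on $C$. Our imbalance penalty follows Kallus (2018). Covering distributions instead of functions also appears in Hu et al. (2022), and Lemma 5.2 adapts Maurey's empirical method.

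**Computational Thresholds.** The exponent $K/2$ is familiar from refuting random constraints and from tensor completion (Barak and Moitra, 2016). Daniely et al. (2013) found a related gap for sparse halfspaces. Our relaxation adapts the semirandom refutation techniques of Abascal et al. (2021) and Hsieh et al. (2023), and the max-norm bound of Srebro and Shraibman (2005).

## 3 Preliminary

The items are $[N]$, and $0$ denotes no purchase. Each customer has an observed context $X$, such as the current stock or a list of product features. It determines a family $\mathbb S(X)$ of feasible assortments, each of size at most $K$. Constant $X$ gives the setting of Dong et al. (2023), which we call *non-personalized*.

The data are $n$ i.i.d. records $(X_t,S_t,A_t,R_t)$ of context, feasible assortment, choice and revenue $R_t\in[0,1]$. Write $Z=(X,S)$, and let $\pi$ be its unknown law. Let $f^*(x,s)$ be the expected revenue from offering $s$ in context $x$. We assume consistency and unconfoundedness given $X$, so that $\mathbb E[R\mid Z]=f^*(Z)$.

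A *policy* assigns a possibly random feasible assortment to each context. We take the law of $X$ as known and identify a policy with the law $\mu$ that it induces on $Z$. Its value is $\mathcal V(\mu)=\mu f^*$, where $\mu f\doteq\int f\,d\mu$. The seller chooses from a set $\mathcal M$ of policies, by default all of them. The *regret* of $\widehat\mu$ against $\mu$ is $\mathcal V(\mu)-\mathcal V(\widehat\mu)$.

**Definition 3.1 (Coverage).** A law $\nu$ is *$C$-covered* if $\nu\le C\pi$.

Positivity at optimum, $\mathbb P(S=s^*(X)\mid X)\ge1/C$, says that the optimal policy is $C$-covered. Without personalization, the best $C$-covered policy earns the mean expected revenue of the best $1/C$ fraction of logged assortments, however rare each one is.

For a class $\mathcal F$ of $[0,1]$-valued revenue functions, define

$$
\|\mu-\nu\|_{\mathcal F}\doteq\sup_{f\in\mathcal F}|\mu f-\nu f|,\qquad \eta\doteq\inf_{f\in\mathcal F}\|f^*-f\|_\infty .
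$$

**Assumption 3.1 (Complexity).** There is $D\ge1$ such that, for all $m$, all $z_1,\dots,z_m$ and independent uniform signs $\sigma_i$,
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_if(z_i)\Big|\le\sqrt{D/m}.
$$

By symmetrization, the empirical law $\nu_m$ of $m$ independent draws from any $\nu$ then satisfies
$$
\mathbb E\|\nu_m-\nu\|_{\mathcal F}\le2\sqrt{D/m}. \tag{2}
$$

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and a subscript $K$ lets the constants depend on $K$. We assume that suprema are measurable and that maxima over policies are attained. An approximate maximizer adds only its tolerance to the regret.

## 4 Pessimistic Estimation by Pooling

A *pool* is a nonempty set $G\subseteq[n]$ of records. Let $P_G$ be the empirical law of $(Z_t)_{t\in G}$, and let $\bar R_G$ be its average revenue.

For a fixed pool, $\bar R_G$ estimates $P_Gf^*$ well. A search over all pools would simply select the lucky records. We therefore keep only pools that the class $\mathcal F$ can distinguish.

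For $1\le j\le\lceil\log_2n\rceil$ and $l\in[n]$, put $g_j=\lceil n/2^j\rceil$. Let $\mathcal G_{j,l}$ be a maximal family of pools of size $g_j$ whose distinct members satisfy $\|P_G-P_{G'}\|_{\mathcal F}>2^{-l}$. The family is selected using only $Z_1,\dots,Z_n$. For $\delta\in(0,1)$, set
$$
w_{j,l}\doteq\sqrt{\frac{\log(2^{j+l+2}|\mathcal G_{j,l}|/\delta)}{2g_j}}.
$$
**PESTO** returns
$$
\widehat\mu\in\operatorname*{arg\,max}_{\mu\in\mathcal M}\underline{\mathcal V}(\mu),\qquad
\underline{\mathcal V}(\mu)\doteq\max_{j,\,l,\,G\in\mathcal G_{j,l}}\big\{\bar R_G-w_{j,l}-\|P_G-\mu\|_{\mathcal F}\big\}.
$$

Without personalization, this rule finds the pool with the highest lower confidence bound and offers a random assortment from it.

## 5 Theoretical Results

Let $\mathcal E$ be the event that $|\bar R_G-P_Gf^*|\le w_{j,l}$ for all $j,l$ and $G\in\mathcal G_{j,l}$. Conditionally on the $Z_t$, Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\delta/2$.

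**Lemma 5.1.** *On $\mathcal E$, for every $\mu\in\mathcal M$ and $G\in\mathcal G_{j,l}$,*
$$
\mathcal V(\mu)-\mathcal V(\widehat\mu)\le2w_{j,l}+2\|P_G-\mu\|_{\mathcal F}+4\eta .
$$

*Proof.* Any two laws satisfy $|\nu f^*-\nu'f^*|\le\|\nu-\nu'\|_{\mathcal F}+2\eta$. Hence
$$
\mathcal V(\widehat\mu)+2\eta\ \ge\ \underline{\mathcal V}(\widehat\mu)\ \ge\ \underline{\mathcal V}(\mu)\ \ge\ P_Gf^*-2w_{j,l}-\|P_G-\mu\|_{\mathcal F}.
$$
Finally, $P_Gf^*\ge\mathcal V(\mu)-\|P_G-\mu\|_{\mathcal F}-2\eta$. ∎

The key step is that the number of distinguishable pools has a bound independent of $n$.

**Lemma 5.2.** *Under Assumption 3.1, let $k=\lceil64D4^l\rceil$. Then $|\mathcal G_{j,l}|\le2^{jk+1}$. If the functions in $\mathcal F$ depend only on the assortment, and there are at most $T$ assortments, then also $|\mathcal G_{j,l}|\le\binom{T+k}{k}$.*

*Proof.* Draw $k$ indices independently and uniformly from $[n]$, and let $Q$ be the empirical law of the corresponding $Z_t$. For $G\in\mathcal G_{j,l}$, let $E_G$ be the event that all the indices lie in $G$ and $\|Q-P_G\|_{\mathcal F}\le4\sqrt{D/k}$.

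All the indices lie in $G$ with probability at least $2^{-jk}$. Given this, they are independent and uniform on $G$. By (2) and Markov's inequality, $\mathbb P(E_G)\ge2^{-jk-1}$. The events $E_G$ are disjoint because $8\sqrt{D/k}\le2^{-l}$. This proves the first bound.

For the second, choose an outcome in each $E_G$. By separation, different pools receive different multisets of $k$ assortments. ∎

**Theorem 5.3.** *Under Assumption 3.1, fix $\mu\in\mathcal M$ and a $C$-covered law $\nu$. With probability at least $1-\delta$,*
$$
\mathcal V(\mu)-\mathcal V(\widehat\mu)\le c\Big(\frac{CD\log(2C)}{n}\Big)^{1/4}+c\sqrt{\frac{C\log(4/\delta)}{n}}+2\|\mu-\nu\|_{\mathcal F}+4\eta,
$$
*where $c$ is an absolute constant.*

The last two terms vanish for a covered policy and a correctly specified class. Neither is multiplied by $C$.

## 6 Application: Random Utility Models

A customer *type* $\omega$ consists of a ranking of $[N]\cup\{0\}$ and payments $r_\omega(i)\in[0,1]$, with $r_\omega(0)=0$. Offered $s$, she picks her highest-ranked alternative in $s\cup\{0\}$ and makes the corresponding payment. A *RUM* draws the type from an arbitrary distribution, independently of $Z$.

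We also consider the *mixed logit model in dimension $d$*. Here the context specifies features $x_i\in\mathbb R^d$ and revenues $r_i\in[0,1]$, and
$$
f(x,s)=\int\frac{\sum_{i\in s}r_i\exp(x_i^\top\theta)}{1+\sum_{i\in s}\exp(x_i^\top\theta)}\,dP(\theta)
$$
for an arbitrary law $P$. A point mass gives the MNL model of Dong et al. (2023). Neither $\theta$ nor the features need be bounded.

**Lemma 6.1.** *Assumption 3.1 holds with $D\lesssim N$ for the class of all RUMs, and with $D\lesssim d\log(2K)$ for the class of all mixed logit models in dimension $d$.*

Let $n^*(N,K,C,\varepsilon)$ be the least $n$ for which some learner has regret at most $\varepsilon$ with probability at least $9/10$. This must hold for every RUM, every context law and system of feasible families, every $\pi$, and every $C$-covered policy. The learner knows $C$, $\varepsilon$, the context law and the feasible families. Define $n_0^*$ in the same way for non-personalized problems.

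**Theorem 6.2.** *For each $K\ge2$ there is $c_K>0$ such that the following holds for $N\ge2K$ and $2\le C\le2^N$, with $H$ as in (1).*

*(I) If $0<\varepsilon\le c_K$, then*
$$
n^*\asymp_K\frac{CH}{\varepsilon^2}.
$$
*The lower bound holds with unit revenues, known $\pi$, contexts that only specify the items in stock, and $\mathbb P(S=s^*(X)\mid X)=1/C$.*

*(II) If $0<\varepsilon\le c_K/\log N$, then*
$$
\frac{CH}{\varepsilon^2\log N}\lesssim_K n_0^*\lesssim_K\frac{CH}{\varepsilon^2}.
$$
*The lower bound holds with unit revenues and the single constraint $|s|\le K$.*

For $C/\varepsilon^2\le N^{K-1}$, part (I) gives $n^*\asymp_K CN\log C/\varepsilon^4$. Equivalently, the minimax regret has order $(CN\log C/n)^{1/4}$.

This rate is uniform in $K$ when $C/\varepsilon^2\le N$ and $\varepsilon\le c_2$. Indeed, the constant in Theorem 5.3 is absolute, and $n^*$ is nondecreasing in $K$, so the lower bound for $K=2$ applies.

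**Corollary 6.3.** *For mixed logit models in dimension $d$ and $C\ge2$, PESTO attains regret $\varepsilon$ with probability $9/10$ from $O(Cd\log(2K)\log C/\varepsilon^4)$ records, whatever the catalog size. If $K\ge2$, $d\ge2K$, $\varepsilon\le c_K$ and $C/\varepsilon^2\le d^{K-1}$, every learner needs $\gtrsim_K Cd\log C/\varepsilon^4$ records, even under positivity at optimum.*

The last two terms of Theorem 5.3 have simple meanings for RUMs. If at most a fraction $\beta$ of customers behave arbitrarily, then $\eta\le\beta$. If $\nu$ is a random subset of $s^*$ that omits each item with probability at most $\beta$, then $\|\delta_{s^*}-\nu\|_{\mathcal F}\le\beta$. Thus $s^*$ itself need never be logged.

Item coverage cannot replace Definition 3.1. In the construction of Appendix A.3, one assortment can be made uniquely optimal without changing the choice probabilities of any other assortment that takes one item from each category. If all but two such assortments are logged, every item is covered, yet the data cannot reveal which of the two is optimal.

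## 7 A Polynomial-Time Algorithm

In this section $K\ge2$ is fixed and the problem is non-personalized. We fit revenues over a semidefinite relaxation and then select records.

### 7.1 Revenue Computation

Using a fixed rule, split each assortment into three possibly empty parts $(u,w,v)$, with $|u|,|v|\le\lfloor K/2\rfloor$ and $|w|\le K-2\lfloor K/2\rfloor$. Put
$$
U=(N+1)^{\lfloor K/2\rfloor},\quad W=(N+1)^{K-2\lfloor K/2\rfloor},\quad \tau=\Big(\frac{n}{U\sqrt W}\Big)^{1/2},\quad B=3\big(\lceil\log_2(N+1)\rceil+1\big)^2,
$$
and assume $n\ge U\sqrt W=(N+1)^{K/2}$.

Let $I_1$ contain the records whose pair $(u_t,w_t)$ occurs more than $\tau$ times. Let $I_2$ contain the remaining records whose pair $(w_t,v_t)$ occurs more than $\tau$ times. Divide the rest into at most $2W$ groups $J$, each with a common $w$ and with $|J|\le\lceil n/W\rceil$.

For a matrix $Y$, write $\gamma_2(Y)\le b$ if $Y_{ii'}=\langle p_i,q_{i'}\rangle$ for vectors of squared norm at most $b$. Let $\mathcal K$ consist of the $y\in[0,1]^n$ for which there are matrices with $\gamma_2(Y_1),\gamma_2(Y_2)\le B$ and $\gamma_2(Y_3)\le B^2$ such that
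$$
y_t=Y_1\big((u_t,w_t),v_t\big)\ \ (t\in I_1),\qquad y_t=Y_2\big((w_t,v_t),u_t\big)\ \ (t\in I_2),
$$
$$
\Big[Y_3\big((u_t,u_{t'}),(v_t,v_{t'})\big)\Big]_{t,t'\in J}\succeq y_Jy_J^\top\quad\text{for every group }J .
$$
Compute $\widehat y$ by minimizing $\frac1n\sum_t(R_t-y_t)^2$ over $\mathcal K$ to accuracy $1/n$. This is a semidefinite program of polynomial size.

### 7.2 Assortment Computation

Select the $\lfloor n/(2C)\rfloor$ records with the largest $\widehat y_t$. Offer the assortment of a uniformly random selected record.

**Theorem 7.1.** *For every RUM and every $C$-covered policy, this algorithm has regret at most $\varepsilon$ with probability at least $9/10$, provided that*
$$
n\gtrsim_K N^{K/2}\,C^4\varepsilon^{-8}\log^9(2N).
$$

For the converse we use the noisy $K$-XOR hypothesis, in the line of Feige (2002) and Alekhnovich (2003).

**Assumption 7.1 (Noisy $K$-XOR).** Fix $K\ge3$ and any $\gamma>0$. Draw $\lfloor M^{K/2-\gamma}\rfloor$ independent uniform $K$-tuples $T$ of distinct elements of $[M]$, each with a sign label. No randomized polynomial-time test distinguishes the following cases with advantage bounded away from zero as $M\to\infty$.

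- *Null:* the labels are independent and uniform.
- *Planted:* for a hidden uniform $x\in\{\pm1\}^M$, each label is $x_T\doteq\prod_{i\in T}x_i$, flipped independently with probability $1/4$.

**Theorem 7.2.** *Under Assumption 7.1, for every $\gamma\in(0,K/2)$ there is $\varepsilon_0=\varepsilon_0(K,\gamma)>0$ with the following property. No polynomial-time learner using $N^{K/2-\gamma}$ records can, for all RUMs and all $3$-covered policies, return an efficiently samplable policy with regret at most $\varepsilon_0$ with probability $9/10$. This holds with unit revenues and uniform logging on an explicitly listed family $\mathbb S$.*

Since $\mathbb S$ is listed, optimization would be trivial if the revenues were known. The hardness comes entirely from learning. On the same instances, PESTO needs only $O(N/\varepsilon_0^4)$ records.

## 8 Conclusion

Rationality alone makes offline assortment optimization possible with a sample size linear in the number of items. The costs are a quartic dependence on accuracy and, under Assumption 7.1, a gap between $N$ and $N^{K/2}$ records for efficient learners.

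Three questions remain open. Our non-personalized bounds differ by a factor of $\log N$. The constants in (1) depend on $K$. Finally, we have not determined the best powers of $C$ and $1/\varepsilon$ achievable in polynomial time.

## A Proof of Theoretical Results

### A.1 Proof of Theorem 5.3

We may assume $n\ge8C\log(4/\delta)$, since otherwise the bound is trivial. Take $j=\lceil\log_2(4C)\rceil$ and $g=g_j$. Then $n/(8C)\le g\le n/(2C)$.

For the analysis only, accept record $t$ with probability $C^{-1}(d\nu/d\pi)(Z_t)$. The number accepted is binomial with mean $n/C$. By the Chernoff bound, it is at least $n/(2C)$ except with probability $e^{-n/(8C)}\le\delta/4$.

Given the acceptance pattern, the accepted $Z_t$ are i.i.d. from $\nu$. Let $G'$ consist of the first $g$ accepted records. By (2) and McDiarmid's inequality, except with further probability $\delta/4$,
$$
\|P_{G'}-\nu\|_{\mathcal F}\le2\sqrt{D/g}+\sqrt{\log(4/\delta)/(2g)}.
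$$
By maximality, each $\mathcal G_{j,l}$ contains a pool within distance $2^{-l}$ of $G'$. Lemma 5.1 therefore gives, with probability at least $1-\delta$ and for all $l\in[n]$,
$$
\mathcal V(\mu)-\mathcal V(\widehat\mu)\le2^{1-l}+2w_{j,l}+4\sqrt{\frac Dg}+\sqrt{\frac{2\log(4/\delta)}g}+2\|\mu-\nu\|_{\mathcal F}+4\eta. \tag{3}
$$

Put $a=(Dj/g)^{1/4}$. If $a\ge1/2$, the theorem is trivial. Otherwise choose $l\in[n]$ with $a\le2^{-l}<2a$. Lemma 5.2 has $k\le65D/a^2$, and $l\le k$, so
$$
w_{j,l}^2\lesssim\frac{jk+\log(1/\delta)}{g}\lesssim a^2+\frac{\log(1/\delta)}g .
$$
Also $\sqrt{D/g}\le a$. Substituting in (3) proves the theorem. ∎

### A.2 Proof of Lemma 6.1

*RUMs.* Fix a type $\omega$ and a level $y\in[0,1)$. Give alternative $i$ the weight $\pm2^{-\mathrm{rank}(i)}$, with the positive sign exactly when $r_\omega(i)>y$. The weight of the chosen alternative exceeds, in absolute value, the sum of the other weights in $s\cup\{0\}$. So the payment exceeds $y$ exactly when the total weight is positive.

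These events are halfspaces in the indicator vector of $s$, so their VC dimension is at most $N+1$. Every RUM revenue function is an average of their indicators over $(\omega,y)$. Averaging does not increase Rademacher complexity, and Lemma B.2(a) applies.

*Mixed logit.* Fix $z_1,\dots,z_m$, and attach an independent Gumbel variable to each alternative at each point. The logit choice maximizes $x_i^\top\theta$ plus this variable, where $x_0=0$. By Jensen's inequality, it suffices to bound the Rademacher complexity of the indicators $\mathbf 1\{\text{payment}>y\}$ as $\theta$ varies, with $y$ and the Gumbel variables fixed.

On any $m'\ge d$ of the points, these indicators are determined by the signs of at most $m'(K+1)^2$ affine functions of $\theta$, with ties broken by index. There are at most $(cm'K^2/d)^d$ such sign patterns. The VC dimension is therefore $O(d\log(2K))$, and Lemma B.2(a) applies again. ∎

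### A.3 Proof of Theorem 6.2

**Upper bounds.** There are at most $T=(N+1)^K$ assortments. Apply (3) with $\nu=\mu$, $\eta=0$, $\delta=1/10$ and $l=\lceil\log_2(4/\varepsilon)\rceil$. Taking $D\asymp N$, we have $k\asymp N/\varepsilon^2$. Lemma 5.2 gives
$$
\log|\mathcal G_{j,l}|\lesssim k\min\{\log C,\ \log(e+eT/k)\}\lesssim_K\frac N{\varepsilon^2}\log\big(2+\min\{C,N^{K-1}\varepsilon^2\}\big).
$$
Since $C\le2^N$, we also have $j+l+D\lesssim k$. This proves the upper bound for the second term of $H$.

For the first term, we use the max-min rule of Dong et al. (2023) with a quadratic confidence region. Let $n_s$ and $\bar R_s$ be the count and mean revenue of assortment $s$. Maximize $\min_{f\in\Omega}\mu f$, where
$$
\Omega=\Big\{f:\ 0\le f\le1,\ \sum_sn_s(\bar R_s-f(s))^2\le5T\Big\}.
$$
At $f^*$, the sum has expectation at most $T/4$. Hence $f^*\in\Omega$ with probability at least $0.95$. In that case, every $f\in\Omega$ satisfies
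$$
\sum_s(n_s+1)(f(s)-f^*(s))^2\le21T.
$$

Write $\mu(s)$ and $\pi(s)$ for the assortment marginals. Since $\mathbb E(n_s+1)^{-1}\le1/(n\pi(s))$, Markov's inequality gives $\sum_s\mu(s)^2/(n_s+1)\le20C/n$ with probability at least $0.95$. On both events, the regret is at most $\sup_{f\in\Omega}\mu(f^*-f)$. By Cauchy–Schwarz, this is at most $\sqrt{420\,CT/n}$.

**Lower bounds: the model.** Let $M$ be the largest power of two with $KM\le N$. Form $K$ categories of $M$ items. Any other items are never bought, and all revenues equal one.

A *transversal* contains one item from each category. We write it as $(i,u)$, where the *row* $i\in[M]$ is its item in category $K$ and the *column* $u\in[M]^{K-1}$ lists the others. Put
$$
q=2^{-K-1},\qquad\Delta=8\varepsilon/q,\qquad L=\min\big\{\lfloor3^{1-K}\Delta^{-2}\rfloor,\ M^{K-1}/2\big\}.
$$
For small $c_K$ we have $L\ge1$. Let $b\ge2$ be the largest power of two not exceeding $\min\{C,M^{K-1}/L\}$. Then
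$$
ML\log b\gtrsim_KH. \tag{4}
$$
Indeed, either $ML\asymp_KN^K$, or $L\asymp_K\varepsilon^{-2}$ and $b\gtrsim_K\min\{C,N^{K-1}\varepsilon^2\}$.

Order the columns lexicographically and take the first $L$ consecutive runs of length $b$. Each run is a product set, because $b$ and $M$ are powers of two. A row and a run form a *block* of $b$ transversals.

In each of the $ML$ blocks, mark one transversal independently and uniformly. Set $\Delta(s)=\Delta$ on marked transversals and $\Delta(s)=0$ on the rest. Since $L\Delta^2\le3^{1-K}$, Lemma B.1 applies.

Half of the customers follow the RUM of that lemma. Each of the others picks a uniformly random category and accepts exactly its items. A transversal then has no-purchase probability $q(1-\Delta(s))$, and its $K$ items are equally likely to be bought.

Any other assortment of size at most $K$ misses a category, so it earns at most $1-1/(2K)\le1-q$. Thus marked assortments earn $1-q+8\varepsilon$, and all others earn at most $1-q$.

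**The logging policy.** Draw a block uniformly. Offer each of its transversals with probability $1/C$, and otherwise offer its row item alone. By Lemma B.1, choices from this singleton carry no information about the marks.

For (I), the context is the set of items appearing in the block, and any nonempty subset of size at most $K$ is feasible. The feasible transversals are exactly those of the block. The marked one is the unique optimum and has propensity $1/C$.

For (II), there is no context. The uniform law on the marked assortments is optimal and $C$-covered.

**The posterior.** For a transversal $s$ in a block, let $\Lambda_s$ be the likelihood ratio of its records under "marked" versus "unmarked". The posterior probability that $s$ is marked is $\Lambda_s/\sum_{s'}\Lambda_{s'}$, where the sum is over its block.

Each record of $s$ contributes a factor $\rho$ equal to $1-\Delta$ or $1+q\Delta/(1-q)$. For $\Delta\le1/2$, we have $|\log\rho|\le2\Delta$. Under either hypothesis, $|\mathbb E\log\rho|$ is at most the sum of the two Kullback–Leibler divergences. This sum is at most $4q\Delta^2\le\Delta^2$.

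Put $v=n\Delta^2/(CML)$. Given the marks, $\log\Lambda_s$ is a sum of $n$ independent terms bounded by $2\Delta$. Its mean is at most $v$ in absolute value, and its variance is at most $4v$. Bernstein's inequality gives
$$
\mathbb P\Big(|\log\Lambda_s|>v+\sqrt{8vt}+\tfrac83\Delta t\Big)\le2e^{-t}. \tag{5}
$$

The number of feasible assortments that could be marked is $m=b$ for each context in (I), and $m=MLb$ in (II). Take $t=\log(20m)$ and $\lambda=(\log b)/t$. Then $\lambda\ge1/6$ in (I), and $\lambda\gtrsim_K1/\log N$ in (II). In both cases, a small enough $c_K$ ensures $\Delta\le\lambda/400$. Suppose that
$$
n\le\frac{\lambda\,CML\log b}{400\Delta^2}. \tag{6}
$$
Then the threshold in (5) is at most $(\log b)/4$. By a union bound, for each context and with probability at least $0.9$, every feasible assortment has posterior probability at most
$$
\frac{b^{1/4}}{b\cdot b^{-1/4}}=b^{-1/2}\le2^{-1/2}
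$$
of being marked.

Let $Y\in[0,1]$ be the mass that the learner's policy puts on unmarked assortments. We have shown that $\mathbb EY\ge0.9(1-2^{-1/2})>1/4$. It follows that $\mathbb P(Y>1/8)\ge1/7$.

The regret is at least $8\varepsilon Y$. So for some choice of marks, it exceeds $\varepsilon$ with probability at least $1/7>1/10$. Together, (4) and (6) give both lower bounds. ∎

### A.4 Proof of Corollary 6.3

The upper bound follows from Theorem 5.3 and Lemma 6.1.

For the lower bound, use the construction above with $N=d$ and the standard basis as features. That construction does not require $C\le2^N$. Represent each ranking by distinct utilities, with utility zero for no purchase, and let $\theta$ be this utility vector times a large constant.

As the constant grows, the mixed logit choice probabilities converge uniformly to those of the RUM, as in McFadden and Train (2000). For fixed $n$, the data laws converge in total variation and policy values converge uniformly. The marked assortments remain uniquely optimal, and the failure probability eventually exceeds $1/10$. ∎

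### A.5 Proof of Theorem 7.1

**The true revenues are feasible.** Let $\mathcal T$ be the convex hull of the functions $a(u)x(w)b(v)$, where $a,x,b$ take values in $\{\pm1\}$. It is closed under products and contains every $[-1,1]$-valued function of a single part. It also contains the indicator that functions of two different parts are equal, because $\mathbf 1\{p=p'\}=\mathbb E[\sigma_p\sigma_{p'}]$ for independent uniform signs.

Fix a type. Let $\rho(u)\in\{0,\dots,N\}$ be the rank of her favorite in $u\cup\{0\}$, and let $r(u)$ be her payment for it. Her payment from $(u,w,v)$ is
$$
r(u)\mathbf 1_{\rho(u)\le\rho(w)}\mathbf 1_{\rho(u)\le\rho(v)}+r(w)\mathbf 1_{\rho(w)<\rho(u)}\mathbf 1_{\rho(w)\le\rho(v)}+r(v)\mathbf 1_{\rho(v)<\rho(u)}\mathbf 1_{\rho(v)<\rho(w)}.
$$
Split each comparison according to the first binary digit at which the ranks differ. This writes it as a sum of at most $\lceil\log_2(N+1)\rceil+1$ members of $\mathcal T$. Averaging over types gives
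$$
f^*(u,w,v)=B\,\mathbb E[a(u)x(w)b(v)]
$$
for some jointly random sign functions.

Take $Y_1$ and $Y_2$ to have entries $f^*(u,w,v)$, and set
$$
Y_3((u,u'),(v,v'))=B^2\,\mathbb E[a(u)a(u')b(v)b(v')].
$$
The $\gamma_2$ bounds follow from these representations. For a group $J$, the matrix in the semidefinite constraint is the second-moment matrix of $(Ba(u_t)x(w)b(v_t))_{t\in J}$, since $x(w)^2=1$. It dominates the outer product of the mean. Hence $y^*\doteq(f^*(S_t))_t$ lies in $\mathcal K$.

**The relaxation cannot fit the noise.** Condition on the assortments. The errors $\xi_t=R_t-y_t^*$ are independent, centered and bounded by one. Put $\alpha=U\sqrt W/n=\tau^{-2}$.

Only $n/\tau$ rows and $U$ columns of $Y_1$ matter, and likewise for $Y_2$. Lemma B.2(b) and the maximal inequality for sub-Gaussian variables give
$$
\mathbb E\sup_{y\in\mathcal K}\frac1n\Big|\sum_{t\in I_1\cup I_2}\xi_ty_t\Big|\lesssim B\sqrt{\frac{n/\tau+U}{n}}\lesssim B\alpha^{1/4}. \tag{7}
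$$

For the groups, define the independent centered matrices
$$
A_J=\sum_{t\ne t'\in J}\xi_t\xi_{t'}\,e_{(u_t,u_{t'})}e_{(v_t,v_{t'})}^\top,
$$
and let $A=\sum_JA_J$. Cauchy–Schwarz and the semidefinite constraints give
$$
\Big(\sum_J\sum_{t\in J}\xi_ty_t\Big)^2\le2W\big(B^2n+\langle A,Y_3\rangle\big). \tag{8}
$$

Let $d_J(i)$ count the terms of $A_J$ in row $i$. Every row and column of $A_J$ has at most $\tau^2$ terms. Another application of Cauchy–Schwarz gives
$$
A_JA_J^\top\preceq\tau^2\operatorname{diag}(d_J).
$$

Put $\bar d=2n^2/(WU^2)$ and $\Gamma=\operatorname{diag}(\bar d+\sum_Jd_J)$. Define $\Gamma'$ in the same way for columns. Since $\sum_J|J|^2\le2n^2/W$, both matrices have trace at most $4n^2/W$.

For $\widetilde A_J=\Gamma^{-1/2}A_J\Gamma'^{-1/2}$, the preceding display and its column analogue give
$$
\sum_J\widetilde A_J\widetilde A_J^\top\preceq\frac{\tau^2}{\bar d}I,\qquad\sum_J\widetilde A_J^\top\widetilde A_J\preceq\frac{\tau^2}{\bar d}I .
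$$
Symmetrization and Lemma B.2(c) now yield $\mathbb E\|\sum_J\widetilde A_J\|\lesssim\tau\sqrt{\log(2U)/\bar d}$.

The factorization of $Y_3$ gives
$$
\langle A,Y_3\rangle\le B^2\sqrt{\operatorname{tr}\Gamma\operatorname{tr}\Gamma'}\,\Big\|\sum_J\widetilde A_J\Big\|.
$$
So the supremum of (8) over $\mathcal K$, divided by $n^2$, has expectation
$$
\lesssim B^2\big(W/n+\tau\alpha\sqrt{\log(2U)}\big)\lesssim B^2\sqrt{\alpha\log(2U)}.
$$
Combining this with (7),
$$
\mathbb E\sup_{y\in\mathcal K}\frac1n|\langle\xi,y\rangle|\lesssim B(\alpha\log(2U))^{1/4}. \tag{9}
$$

**Regret.** Approximate optimality of $\widehat y$ gives $\|\widehat y-y^*\|_2^2\le2\langle\xi,\widehat y-y^*\rangle+1$. Hence $\mathbb E\|\widehat y-y^*\|_2^2/n$ also obeys the bound in (9).

Let $g=\lfloor n/(2C)\rfloor$. On any pool of size $g$, the averages of $\widehat y$ and $y^*$ differ by at most $\|\widehat y-y^*\|_2/\sqrt g$. As in Appendix A.1, except with probability $e^{-n/(8C)}$, rejection sampling produces a pool $G'$ of $g$ independent draws from the comparator $\mu$.

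The selected pool has average $\widehat y$ at least that of $G'$. Its regret is therefore at most
$$
2\|\widehat y-y^*\|_2/\sqrt g+|P_{G'}f^*-\mu f^*|.
$$
This has expectation $\lesssim\sqrt{CB}\,(\alpha\log(2U))^{1/8}$. Markov's inequality and the assumed sample size complete the proof. ∎

### A.6 Proof of Theorem 7.2

Suppose such a learner exists. Take a $K$-XOR instance with $m=\lfloor M^{K/2-\gamma/2}\rfloor$ tuples $T$ and labels $y_T$. Set $N=KM$ and $n=\lfloor N^{K/2-\gamma}\rfloor$.

The items are the pairs $(\ell,i)\in[K]\times[M]$. A tuple $T=(i_1,\dots,i_K)$ gives the assortment $\{(\ell,i_\ell):\ell\in[K]\}$. Let $\mathbb S$ be this list of assortments, and let $\pi$ be uniform on it.

**The planted RUM.** Fix a small $\Delta>0$. A customer draws $g\in\{\pm1\}^K$ with probability $2^{-K}(1-\Delta\prod_\ell g_\ell)$. She accepts $(\ell,i)$ exactly when $g_\ell x_i=-1$, and ranks the acceptable items uniformly at random.

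On $T$, the no-purchase probability is $2^{-K}(1-\Delta x_T)$, and the $K$ positions are equally likely. Call this choice law $P_{x_T}$.

Since $m^2=o(M^K)$, the tuples are distinct as sets with probability $1-o(1)$. Their parities are then uniform and pairwise independent. By Chebyshev's inequality, at least a third are positive with probability $1-o(1)$. The uniform policy on these is optimal and $3$-covered.

**Simulating the records.** Draw $n$ entries of the list independently. For $h=\lceil K/\gamma\rceil$, the probability that some entry is drawn more than $h$ times is at most $m(n/m)^{h+1}=o(1)$. On that event, the test guesses at random.

For an entry with label $y$ that is drawn $a\le h$ times, generate its choices jointly from
$$
Q_y=\tfrac32P_y^{\otimes a}-\tfrac12P_{-y}^{\otimes a}.
$$
Choose $\Delta=\Delta(K,\gamma)$ so small that, for all $a\le h$, both $Q_+$ and $Q_-$ are positive and $|\log(Q_+/Q_-)|\le0.1$. In the planted case,
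$$
\tfrac34Q_{x_T}+\tfrac14Q_{-x_T}=P_{x_T}^{\otimes a},
$$
so the simulated choices have exactly the law of the RUM.

**The test.** Run the learner and draw $\widehat T$ from its policy. Declare "planted" if $y_{\widehat T}=+1$.

Let $\varepsilon_0=2^{-K}\Delta/4$. In the planted case, regret at most $\varepsilon_0$ means that the policy's mean parity is at least $3/4$. Therefore
$$
\mathbb E\,x_{\widehat T}\ge0.9\cdot\tfrac34-0.1-o(1)\ge\tfrac12
$$
for large $M$.

Condition on the tuples, the drawn entries and, in the planted case, $x$. The labels are then independent, with means $x_T/2$ in the planted case and $0$ in the null case. Conditioning further on the simulated choices changes the log-odds of each label by at most $0.1$, and hence its mean by at most $0.05$.

The learner sees nothing else about the labels. Thus $\mathbb E\,y_{\widehat T}\ge0.2-o(1)$ in the planted case, and $\mathbb E\,y_{\widehat T}\le0.05+o(1)$ in the null case. The test has advantage at least $0.075-o(1)$, contradicting Assumption 7.1. ∎

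## B Technical Lemmas

The first lemma shows that a RUM can shift the revenues of about $N/\varepsilon^2$ assortments by $\varepsilon$ in an arbitrary pattern. It rests on the dual form of the classical multilinear Khintchine inequality.

**Lemma B.1.** *Consider $K\ge2$ categories of $M$ items, with transversals $s=(i,u)$ as in Appendix A.3. Suppose that*
$$
\sum_u\Delta(i,u)^2\le3^{1-K}\quad\text{for every row }i.
$$
*Then there is a RUM in which each transversal $s$ has no-purchase probability $2^{-K}(1-\Delta(s))$ and equally likely items. Each item offered alone is bought with probability $1/2$.*

*Proof.* Give the items of the first $K-1$ categories independent uniform signs $\zeta_{\ell,i}$. The products $\chi_u=\prod_{\ell<K}\zeta_{\ell,u_\ell}$ are orthonormal.

For independent uniform signs $\sigma_i$ and variables $V_i$ independent of them,
$$
\mathbb E\Big(\sum_i\sigma_iV_i\Big)^4\le3\,\mathbb E\Big(\sum_iV_i^2\Big)^2\le3\Big(\sum_i\|V_i\|_4^2\Big)^2 .
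$$
By induction over categories, $Q=\sum_ua_u\chi_u$ satisfies $\mathbb EQ^4\le3^{K-1}\|a\|_2^4$. Hölder's inequality gives
$$
\mathbb E|Q|\ge\frac{(\mathbb EQ^2)^{3/2}}{(\mathbb EQ^4)^{1/2}}\ge3^{(1-K)/2}\|a\|_2 .
$$

For each row $i$, the functional $Q\mapsto-\sum_ua_u\Delta(i,u)$ therefore has norm at most one on a subspace of $L^1$. By the Hahn–Banach theorem, there is a function $\phi_i(\zeta)\in[-1,1]$ with
$$
\mathbb E[\phi_i\chi_u]=-\Delta(i,u)\quad\text{for all }u.
$$

For $g\in\{\pm1\}^{K-1}$, let $g\zeta$ multiply all signs in category $\ell$ by $g_\ell$. Replace $\phi_i(\zeta)$ by the average of $(\prod_\ell g_\ell)\phi_i(g\zeta)$ over $g$. This preserves the bound and the displayed identities. It also makes $\phi_i$ change sign whenever one category is flipped.

Given $\zeta$, assign item $i$ of category $K$ a sign with mean $\phi_i(\zeta)$. On a transversal $s$, the product of any nonempty proper subset of the $K$ signs has mean zero. If the subset omits category $K$, this follows from independence. Otherwise it follows by flipping an omitted category.

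The full product has mean $-\Delta(s)$. Hence the signs equal $(b_1,\dots,b_K)$ with probability
$$
2^{-K}\Big(1-\Delta(s)\prod_\ell b_\ell\Big).
$$

Let the customer rank the items with negative signs above $0$, in uniformly random order, and all other items below $0$. She makes no purchase exactly when all offered signs are positive. The displayed law is exchangeable and has unbiased marginals, which gives the remaining claims. ∎

**Lemma B.2 (Standard results).**

*(a) A class of indicators with VC dimension at most $V\ge1$ satisfies Assumption 3.1 with $D\lesssim V$* (Dudley's bound; Vershynin, 2018, Section 8.3).

*(b) A real matrix with $\gamma_2(Y)\le B$ lies in $2B$ times the convex hull of the rank-one sign matrices* (Grothendieck's inequality; see Srebro and Shraibman, 2005).

*(c) Let $A_1,A_2,\dots$ be finitely many fixed $d_1\times d_2$ matrices with $\|\sum_iA_iA_i^\top\|\le v$ and $\|\sum_iA_i^\top A_i\|\le v$. For independent uniform signs, $\mathbb E\|\sum_i\sigma_iA_i\|\le\sqrt{2v\log(d_1+d_2)}$* (Tropp, 2015, Theorem 4.1.1).
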